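# When Joint Scattering Matches Learned Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wavelet scattering transforms are stable to time-warping, and their joint time-frequency version often classifies sounds as well as a trained convolutional network. We prove a converse to this stability and locate its limits. We consider globally averaged networks of bounded depth and bounded $\ell^1$ gain per layer, with any width and with filters as long as the signal. Their inputs are bounded, Lipschitz multichannel signals of bounded total power. Wherever such a network is stable to time-warping, it is approximated by a linear function of a fixed wavelet scattering transform whose nodes have two parents. The required order, resolution and coefficient norm are very large, but they depend neither on the duration nor on the number of channels. A convex program therefore matches the best warping-robust loss in this class from a number of examples independent of the duration, which is impossible without robustness. We then restrict the connections between frequency bands to wavelet convolutions, as in joint time-frequency scattering. Consider polynomial statistics, with bounded coefficient mass, of bounded Lipschitz time-frequency arrays. Among those stable to warping along both axes, the restricted networks approximate all statistics of degree at most three. At every fixed depth and gain, they miss one of degree four on large arrays.

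## I. Introduction

A representation for classifying time series should ignore time shifts and vary little under time-warping. Scattering transforms meet both requirements by alternating wavelet convolutions with a modulus [2], [3]. Trained convolutional networks have far more freedom in their filters. It is natural to ask whether this freedom gives access to any stable information that fixed wavelets miss.

Andén, Lostanlen and Mallat [1] identified one such loss. Each node of a time scattering network has a single parent, so the network cannot compare the timing of different frequency bands. They added wavelet convolutions along log-frequency and reached the accuracy of learned networks on several audio tasks. They also suggested that this construction could provide a universal representation. For images, Guth, Zarka and Mallat [4] found that fixed spatial wavelets reach ResNet accuracy when the connections between channels are learned.

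Most of the theory goes from an architecture to its stability [2], [5], [6]. In the opposite direction, Getter and Trapasso [7] show that wave-packet filter banks with channels thinner than wavelets are unstable. Sergeant-Perthuis et al. [8] show that Lipschitz operators on scalar fields which commute exactly with diffeomorphisms are pointwise, and they ask about approximate commutation. These results do not describe a general network whose output is stable. Such a network may contain long delays and narrow filters that are individually unstable.

Section II describes these networks when their depth and $\ell^1$ gain are bounded. We give each scattering node a second parent and a bias. On bounded Lipschitz inputs of bounded power, every stable network is then close to a linear function of this one transform. A signal of duration $T$ has $\log_2 T$ octaves, and the main difficulty is to obtain constants that do not grow with their number.

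Section III turns to the architecture of [1], in which frequency bands interact only through wavelet convolutions. Its separable wavelets account for all stable quadratic and cubic statistics of bounded coefficient mass. A stable quartic statistic escapes them at every fixed depth and gain.

Section IV draws the consequence for supervised classification. In the class of Section II, stability removes the dependence of the sample size on the duration. All proofs are in the appendices.

## II. Warping-Stable Representations

Section II-A specifies the learned networks, and Section II-B defines the fixed transform. Section II-C compares them.

### A. Learned Convolutional Networks

Fix a duration $T\ge2$ and write $\|f\|^2=T^{-1}\int|f|^2$. Let $\mathcal X$ be the set of signals $X=(X_\lambda)_{1\le\lambda\le K}$ whose channels $X_\lambda:\mathbb R\to[-1,1]$ are 1-Lipschitz, are supported in $[0,T]$, and satisfy
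$$\sum_\lambda\|X_\lambda\|^2\le E .$$
For $K=1$, $X$ is a waveform. For $K>1$, it may be a normalized and windowed scalogram, with $\lambda$ the log-frequency index.

A *network of depth $L$ and gain $B\ge1$* starts from $V_{0,\lambda}=X_\lambda$ and computes
$$V_{l,k}=\rho_{l,k}\Big(\sum_{k'}V_{l-1,k'}*h_{l,k,k'}\Big),\qquad F(X)=\operatorname{Re}\sum_k\frac{c_k}{T}\int_{\mathbb R}V_{L,k}(t)\,dt. \tag{1}$$
The filters are complex measures supported in $[-T,T]$, with
$$\sum_{k'}\|h_{l,k,k'}\|_{\rm TV}\le B,\qquad \sum_k|c_k|\le B .$$
Each $\rho_{l,k}:\mathbb C\to\mathbb C$ is 1-Lipschitz and vanishes at zero. The widths are finite but unrestricted. This covers rectifiers, moduli, dilated filters and skip connections. It also covers biases, once the response to silence is subtracted.

Let $\mathcal T_\eta$ be the set of smooth $\tau$ with $\|\tau'\|_\infty\le\eta$ and $\|\tau''\|_\infty\le\eta$. Write $X_\tau(t)=X(t+\tau(t))$, and set
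$$F^-(X)=\inf_{\tau\in\mathcal T_\eta}F(X_\tau),\qquad F^+(X)=\sup_{\tau\in\mathcal T_\eta}F(X_\tau).$$
The network is stable at $X$ when $F^+(X)-F^-(X)$ is small.

### B. Pairwise Scattering

We use the convention $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$. Let $\phi$ be an even, nonnegative Schwartz function of integral one. Let $\psi$ be a Schwartz function with $\|\psi\|_1\le1$ such that $\hat\psi$ is real, $\hat\psi(0)=0$, and $|\hat\psi|$ is not even. A Gaussian and any normalized Morlet wavelet qualify. Constants may depend on $\phi$ and $\psi$ throughout.

With $g_\mu(t)=2^\mu g(2^\mu t)$, the filter bank of integer resolution $Q$ is
$$\mathcal G_Q=\{\phi_\mu,\psi_\mu:\ \mu\in Q^{-1}\mathbb Z,\ (QT)^{-1}\le2^\mu\le Q\}.$$
The nodes of order one are the channels $X_\lambda$. A node $U$ of order $n$ produces the nodes of order $n+1$
$$U'=|U*g+sX_\lambda+b|-|b|, \tag{2}$$
where $g\in\mathcal G_Q$, $1\le\lambda\le K$, $s\in\{0,\pm1,\pm i\}$, and $b\in\mathbb Z\cup i\mathbb Z$ with $|b|\le Q$. By induction, a node of order $n$ satisfies
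$$\|U\|_\infty\le n,\qquad \|U\|\le n,\qquad \|U\|_1\le nT .$$

The *pairwise scattering transform* $SX$ of order $N$ lists the averages $S_pX=T^{-1}\int U_p$ of all nodes $U_p$ of order at most $N$. For fixed $N$ and $Q$, it has $O(K^N(\log T)^{N-1})$ coefficients.

On a scalogram, order one gives the averaged mel-spectrogram, and the wavelet nodes with $s=b=0$ give time scattering. The second parent $X_\lambda$ cannot be omitted, for the reason given in [1]. Without it, all coefficients are unchanged when one channel alone is shifted, whereas the stable network $T^{-1}\int|X_1-X_2|$ detects such shifts.

### C. Universality

**Theorem 1.** *Given $L,B,E$, $0<\epsilon<1$ and $0<\eta\le1/2$, there are $N,Q,W$, independent of $T$ and $K$, with the following property. For every network $F$ of depth $L$ and gain $B$, there is a real vector $w$ with $\|w\|_1\le W$ such that*
$$F^-(X)-\epsilon\ \le\ \langle w,SX\rangle\ \le\ F^+(X)+\epsilon\qquad\text{for all }X\in\mathcal X. \tag{3}$$
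*One may take $N\le(CL^2B^{2L}/\epsilon)^L$ with $C$ absolute.*

*Conversely, each coefficient of order $n$ satisfies $|S_pX_\tau-S_pX|\le C'n^2\|\tau'\|_\infty$ for $X\in\mathcal X$ and $\|\tau'\|_\infty\le1/2$, where $C'$ depends only on $\phi$ and $\psi$.*

Appendix A contains the proof. By (3),
$$|F(X)-\langle w,SX\rangle|\le\epsilon+F^+(X)-F^-(X).$$
Stability is thus needed only at the signal being classified, and only for the output of the network. If all $\eta$-warps of $X$ receive the same label with margin greater than $\epsilon$, the linear classifier gives $X$ that label.

The proof first replaces the network by a polynomial, as in Volterra theory [9] and in the learning of $\ell^1$-bounded networks [10]. It then shows that small warps imitate the deletion of random segments. Averaging over deletions turns each monomial into a chain of products and convolutions. Similar chains occur in path signatures [11] and in gated convolutional networks [12].

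A warp of small slope cannot blur every octave by a fixed amount. We therefore distribute the deletions according to how much the network uses each octave. Heavily used octaves are blurred to a bounded quality factor. On lightly used octaves, the chains have little energy on average. The two cases are separated by a pigeonhole argument of the kind used in strong regularity lemmas [13].

The resulting $Q$ and $W$ are far too large for numerical use. The theorem gives no uniform bound when the depth grows with $T$, or when only the $L^2$ operator norms of the layers are controlled.

## III. Wavelet Connections Along Log-Frequency

Equation (2) connects arbitrary pairs of channels. The transform of [1] is more economical, since it connects them by wavelet convolutions along $\lambda$. Section III-A defines deep networks of this type, and Section III-B finds the degree at which they stop being universal.

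### A. Time-Frequency Wavelet Networks

Now let $\lambda$ be continuous. For $T,\Lambda\ge2$, let $\mathcal X_2$ be the set of arrays $X:\mathbb R^2\to[-1,1]$ that are supported in $[0,T]\times[0,\Lambda]$ and 1-Lipschitz in each variable. We allow signed arrays and do not require them to be scalograms of waveforms.

A *joint filter* is a product $\Psi(t,\lambda)=g_\mu(t)\,g'_\ell(\lambda)$ with $g,g'\in\{\phi,\psi,\bar\psi\}$, $2^{-\mu}\le BT$ and $2^{-\ell}\le B\Lambda$. Since $\bar\psi(\lambda)=\psi(-\lambda)$, both spins of [1] are included.

A *time-frequency wavelet network* of depth $L$ and gain $B$ is defined as in (1), with the single input map $X$ and the average $(T\Lambda)^{-1}\iint$. Its filters are finite linear combinations of joint filters. The absolute values of the coefficients entering each node sum to at most $B$. Joint time-frequency scattering coefficients of any fixed order, averaged along both axes, are examples. The class also permits learned mixing of the feature maps.

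A *polynomial statistic of degree $N$ and mass $V$* is a function
$$F(X)=\sum_{n=1}^N\int\Big(\frac1{T\Lambda}\int_{\mathbb R^2}\prod_{k=1}^nX(u+z_k)\,du\Big)\,d\nu_n(z_1,\dots,z_n),$$
where the $\nu_n$ are real measures with $\sum_n\|\nu_n\|_{\rm TV}\le V$. In this section, $F^\pm(X)$ are the extremes of $F$ over the arrays $X(t+\tau(t),\lambda+\sigma(\lambda))$ with $\tau,\sigma\in\mathcal T_\eta$.

### B. The Threshold at Degree Four

For $\Lambda=T$, consider the mean square correlation between frequency bands,
$$F_\square(X)=\frac1{T^2}\iint\Big(\frac1T\int X(t,\lambda)X(t,\lambda')\,dt\Big)^2d\lambda\,d\lambda'. \tag{4}$$
It has degree four and mass four. Changing variables in its four integrals gives
$$|F_\square^\pm(X)-F_\square(X)|\le(1-\eta)^{-4}-1\le30\eta\qquad(\eta\le1/2),$$
so it is stable. By polarization and Riemann sums, it is a uniform limit on $\mathcal X_2$ of one-layer convolutional networks with four-tap filters and bounded gain.

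**Theorem 2.** *Given $V$, $\epsilon>0$ and $0<\eta\le1/2$, there is $B$, independent of $T$ and $\Lambda$, such that (a) and (b) hold.*

*(a) For every homogeneous quadratic statistic $F$ of mass $V$, some linear combination $G$ of the joint energies $(T\Lambda)^{-1}\iint|X*\Psi|^2$, with absolute coefficient sum at most $B$, satisfies $F^--\epsilon\le G\le F^++\epsilon$ on $\mathcal X_2$.*

*(b) For every statistic $F$ of degree three and mass $V$, some time-frequency wavelet network $G$ of depth one and gain $B$ satisfies the same inequalities.*

*(c) For $T=\Lambda\in40\mathbb N$, there are random arrays $X,\tilde X\in\mathcal X_2$ such that $F_\square(X)-F_\square(\tilde X)=\frac12(14/15)^4>\frac13$, while for all fixed $L$ and $B$,*
$$\sup_G\ \mathbb E\,|G(X)-G(\tilde X)|\longrightarrow0\qquad(T\to\infty).$$
*The supremum is over time-frequency wavelet networks of depth $L$ and gain $B$. For large $T$, none of them approximates $F_\square$ within $1/6$ on $\mathcal X_2$.*

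Appendix B contains the proof. Part (a) justifies the filters chosen in [1]. Independent dilations of the two axes, with two spins and lowpass filters, exhaust the stable quadratic information.

In part (c), $X$ is a product of a temporal pattern and a spectral pattern. The array $\tilde X$ is obtained by changing the sign of one quadrant, which raises the rank from one to two. Detecting this change requires four points that are paired in one way along time and in another way along frequency. A bounded cascade of separable wavelets cannot maintain both pairings over long distances.

The statistic (4) is the fourth power of the box norm [14], and forms with this entangled structure are studied in [15]. It is built from cross-band correlations like those of McDermott and Simoncelli [16].

## IV. Supervised Classification

Return to the setting of Section II. Let $(X,y)$ have any distribution on $\mathcal X\times\{-1,1\}$, and let $\ell(u)=\max(0,1-u)$. Given $m$ independent examples, let $\hat w$ minimize the convex function
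$$\frac1m\sum_{i=1}^m\ell\big(y_i\langle w,SX^{(i)}\rangle\big)\qquad\text{over }\|w\|_1\le W,$$
with $N,Q,W$ from Theorem 1.

**Theorem 3.** *There is $m_0=m_0(L,B,E,\epsilon,\eta)$, independent of $T$, $K$ and the distribution, such that for $m\ge m_0$,*
$$\mathbb E\,\ell\big(y\langle\hat w,SX\rangle\big)\le\inf_F\ \mathbb E\sup_{\tau\in\mathcal T_\eta}\ell\big(yF(X_\tau)\big)+2\epsilon. \tag{5}$$
*The infimum is over networks of depth $L$ and gain $B$.*

*In contrast, let $K=E=1$, $T=8^{k+1}$ and $m\le k/2$. For every learning rule, there is a distribution on which the rule has expected loss at least $1/2$, while a network of depth one and gain six has zero loss on the unwarped signals.*

Appendix C contains the proof. Without the supremum over warps, a guarantee such as (5) with small $\epsilon$ therefore needs at least a multiple of $\log T$ examples. With it, the sample size stays bounded, even though the number of scattering coefficients grows with $T$ and $K$.

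## V. Conclusion

For networks of bounded depth and $\ell^1$ gain, acting on bounded Lipschitz inputs of bounded power, stability to time-warping makes learned temporal filters unnecessary. Fixed wavelets and pairwise connections recover the output, uniformly in the duration. Replacing these connections by wavelet convolutions along log-frequency is sufficient for stable statistics up to degree three and fails at degree four. Obtaining practical constants, and treating networks whose depth grows with the duration, remain open.

## Appendix A

For $z=(n;\lambda_1,\dots,\lambda_n;d_1,\dots,d_{n-1})$ with gaps $d_i\in[0,T]$, define
$$C_z(Y)=\frac1T\int Y_{\lambda_1}(t)\,Y_{\lambda_2}(t+d_1)\cdots Y_{\lambda_n}(t+d_1+\dots+d_{n-1})\,dt .$$

**Lemma 1.** *Given $L,B$ and $0<\epsilon<1$, there are $N\le(CL^2B^{2L}/\epsilon)^L$ and $V$ with the following property. For each network (1), there is a real measure $\nu$ on indices with $n\le N$ such that $\|\nu\|_{\rm TV}\le V$ and*
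$$\Big|F(Y)-\int C_z(Y)\,d\nu(z)\Big|\le\epsilon$$
*for all real measurable $Y$ bounded by one and supported in $[0,T]$.*

*Proof.* Put $\delta=\epsilon/(3L^2B^L)$. By Jackson's theorem, each $\rho_{l,k}$ is within $\delta$, on $|u|\le2B^L$, of a polynomial in $u,\bar u$ of degree at most $CB^L/\delta$ that vanishes at zero. Equivalence of norms bounds its coefficients in terms of $B^L$ and $\delta$.

Substitute these polynomials in the network. We have $|V_{l,k}|\le B^l$. By induction, the error in layer $l$ is at most $lB^{l-1}\delta\le1$, and all arguments stay in $|u|\le2B^L$. Both versions of the last layer are supported in $[-LT,(L+1)T]$. The output error is thus at most $(2L+1)LB^L\delta\le\epsilon$.

Each new feature map is a sum of integrals of monomials $\prod_iY_{\lambda_i}(t-s_i)$ against measures. Total variation is submultiplicative under products and convolutions, so their total mass is bounded in terms of $L,B,\epsilon$. Integrate in $t$, sort the sampling times, and take real parts. Terms with a gap larger than $T$ vanish. ∎

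Let $D$ be a compound Poisson process with positive jumps and $\mathbb ED(t)\le\kappa t$, where $\kappa\le1$. Set $D=0$ for $t\le0$, and $\vartheta(t)=t+D(t)$. Composition with $\vartheta$ deletes a segment of the signal at each jump.

**Lemma 2.** *(i) There is a random $\tau\in\mathcal T_\eta$, nonnegative and zero for $t\le0$, such that every 1-Lipschitz $f:\mathbb R\to[-1,1]$ supported in $[0,T]$ satisfies*
$$\frac1T\|f_\tau-f\circ\vartheta\|_1\le4\eta+\frac{2D(T)}{\eta T}.$$

*(ii) Let $|\Phi|\le1$, with $\Phi$ zero unless its first argument lies in $[0,T]$. Let $Z_i$ be independent, with the laws of $\vartheta(d_i)$. The quantities*
$$\frac1T\,\mathbb E\!\int\Phi\big(\vartheta(t),\vartheta(t+d_1),\vartheta(t+d_1+d_2),\dots\big)\,dt$$
*and*
$$\frac1T\,\mathbb E\!\int\Phi(u,u+Z_1,u+Z_1+Z_2,\dots)\,du$$
*differ by at most $\kappa$.*

*Proof.* (i) Let $\tau_0=0$ for $t\le0$. On $[0,T]$, let it grow with slope $\eta$ while $\tau_0<D$ and remain constant otherwise. Keep it constant after $T$. Then $\tau_0\le D$ and
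$$\eta\,\big|\{t\in[0,T]:\tau_0(t)\ne D(t)\}\big|=\tau_0(T)\le D(T).$$
Take $\tau=\tau_0*\chi$, where $\chi$ is a smooth probability density on $[0,4]$ with $\|\chi'\|_1\le1$. Then $\tau\in\mathcal T_\eta$ and $|\tau-\tau_0|\le4\eta$. All the compositions are supported in $[0,T]$, which gives the bound.

(ii) Put $f(u)=\mathbb E\Phi(u,u+Z_1,\dots)$. Since $D$ has independent stationary increments, the first quantity is $T^{-1}\mathbb E\int_0^\infty f(\vartheta(t))\,dt$. The map $\vartheta$ has slope one between jumps, and its range omits a subset of $[0,T]$ of measure at most $D(T)$. ∎

We now choose $D$. The octave of a gap is $j(d)=\lfloor\log_2d\rfloor$ for $d\ge2$, and $j(d)=0$ otherwise. Fix $0<\gamma<1$ and finitely many weights $\beta_j\ge0$ with $\sum_{j\ge0}\beta_j\le1$. Put $A=2\log(1/\gamma)$ and $a=A/\kappa$.

For each $j\ge1$ with $\beta_j>0$, let jumps occur independently at rate $A2^{-j}$, with exponential sizes of mean $r_j=2^j\beta_j/a$. Their sum $D$ satisfies $\mathbb ED(t)\le\kappa t$.

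The operator $P_df(u)=\mathbb Ef(u+\vartheta(d))$ has multiplier $m_d(\omega)=\mathbb Ee^{i\omega\vartheta(d)}$. If $j=j(d)\ge1$ and $\beta_j>0$, then
$$|m_d(\omega)|\le\exp\Big(-dA2^{-j}\frac{\omega^2r_j^2}{1+\omega^2r_j^2}\Big)\le\gamma\qquad\text{for }2^j|\omega|\ge a/\beta_j. \tag{6}$$

For $H\ge1$, let $R_d$ have multiplier
$$m_d(\omega)\,\big(1-2^{j(d)}|\omega|/H\big)_+ .$$
The Fejér kernel is nonnegative, so both $P_d$ and $R_d$ are convolutions with probability measures.

Since $|m_d'|\le2d$, the multiplier of $R_d$ equals $\alpha(2^{j(d)}\omega)$ for some $\alpha\in\mathcal A_H$. Here $\mathcal A_H$ is the set of 5-Lipschitz functions supported in $[-H,H]$ with $|\alpha|\le1$, $\alpha(0)=1$ and $\alpha(-v)=\overline{\alpha(v)}$.

To each index $z$ we associate the *chain* $f_1$ and the *truncated chain* $e_1$, defined by
$$f_n=e_n=X_{\lambda_n},\qquad f_i=X_{\lambda_i}P_{d_i}f_{i+1},\qquad e_i=X_{\lambda_i}R_{d_i}e_{i+1}.$$
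These functions are bounded by one, $n$-Lipschitz, and supported in $[0,T]$.

In the next two lemmas, functions may also depend on a point of a probability space $\Omega$, and $\|f\|^2$ means $T^{-1}\mathbb E\int|f|^2$. A $\gamma$-net of a set is a subset that comes within $\gamma$ of each element.

**Lemma 3.** *Let $X$ be a random element of $\mathcal X$. The truncated chains with $n\le N$ have a $\gamma$-net whose size is bounded in terms of $N,H,E,\gamma$. The nodes of order at most $N$ have a $\gamma$-net whose size is bounded in terms of $N,Q,E,\gamma$.*

*Proof.* It suffices to bound covering numbers at every radius. Fix $f$, and consider multipliers bounded by one with total variation at most $v$. Split the frequency axis into $k$ intervals carrying equal shares of $\mathbb E|\hat f|^2$. Replace the multiplier on each interval by one of its values there.

The squares of its oscillations sum to at most $v^2$, so the filtered function changes by at most $v\|f\|/\sqrt k$. The results lie in a ball of radius $\|f\|$ in a fixed space of dimension $k$. The filters are also contractions. Applying all of them to a bounded set with bounded covering numbers therefore gives another such set. This applies to the $R_d$, with $v=10H$, and to $\mathcal G_Q$, since variation is invariant under dilation.

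Next, at most $E/\delta^2$ channels have $\|X_\lambda\|>\delta$. For any other channel, $\|X_\lambda R_de\|\le\delta$ for each truncated chain $e$, and deleting $sX_\lambda$ from (2) changes the node by at most $\delta$. Up to $\delta$, only boundedly many pointwise operations thus follow the filtering, and each is a contraction. Induction on the order completes the proof. ∎

**Lemma 4.** *Fix $\kappa,\gamma,N$ and a function $M(H)\ge1$. There is $H_*$ such that, for all weights $(\beta_j)$, some $H\in[N/\gamma,H_*]$ has the following property. If a set $\mathcal C$ has a $\gamma$-net of size at most $M(H)$, and its elements satisfy $\|e\|\le1$ and $\|\partial_te\|\le N$, then*
$$\sum_j\beta_j\sup_{j(d)=j,\ e\in\mathcal C}\|(P_d-R_d)e\|\le4\gamma. \tag{7}$$

*Proof.* Define
$$\theta(H)=\frac{\gamma^4}{16aM(H)^2},\qquad H_1=\frac N\gamma,\qquad H_{k+1}=\max\Big\{H_k,\frac a{\gamma\theta(H_k)}\Big\}.$$
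The intervals $\big(\theta(H_k),a/(\gamma H_k)\big)$, some of which may be empty, are disjoint. For some $k\le\lceil1/\gamma\rceil$, the weights lying in the $k$th interval therefore sum to at most $\gamma$. Take $H=H_k$, $\theta=\theta(H)$ and $H_*=H_{\lceil1/\gamma\rceil}$.

The multiplier of $P_d-R_d$ has modulus $|m_d(\omega)|\min(1,2^j|\omega|/H)\le1$. The weights just described thus contribute at most $\gamma$ to (7). For $j=0$, the supremum is at most $N/H\le\gamma$.

For $j\ge1$ with $\beta_j>0$, (6) bounds the multiplier by $\gamma$ outside
$$I_j=\{\omega:\ \gamma H<2^j|\omega|<a/\beta_j\}.$$
This set is empty when $\beta_j\ge a/(\gamma H)$, and the supremum is then at most $\gamma$.

There remains the set $J$ of indices $j\ge1$ with $0<\beta_j\le\theta$. If $j\in J$ and $\omega\in I_j$, then $2^j|\omega|>1$ and $\beta_j^2\le a\theta/(2^j|\omega|)$. Summing a geometric series gives
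$$\sum_{j\in J}\beta_j1_{I_j}(\omega)\le4\sqrt{a\theta}. \tag{8}$$

Let $u$ range over the net, and let $\|u\|_{I_j}$ be the norm of the part of $u$ with frequencies in $I_j$. For $j\in J$, the supremum in (7) is at most $2\gamma+(\sum_u\|u\|_{I_j}^2)^{1/2}$. By Cauchy–Schwarz, Plancherel and (8),
$$\sum_{j\in J}\beta_j\Big(\sum_u\|u\|_{I_j}^2\Big)^{1/2}\le\big(4M(H)\sqrt{a\theta}\big)^{1/2}=\gamma .$$
Since $\sum_j\beta_j\le1$, the total is at most $\gamma+2\gamma+\gamma$. ∎

**Lemma 5.** *Given $H$ and $\delta>0$, there are $Q_0$ and $C$ such that the following holds for $Q\ge Q_0$ and $d\in[0,T]$. Each of $R_d$ and $R_d^*$ is within $\delta$, in $L^2$ operator norm, of convolution with a real combination of real and imaginary parts of filters in $\mathcal G_Q$. The absolute coefficient sum is at most $C$.*

*Proof.* Let $q$ be the even or the odd part of $\hat\psi$. Neither is zero, because $|\hat\psi|$ is not even. The function $u\mapsto q(e^u)$ decays exponentially at both ends. Its Fourier transform is therefore real analytic, with isolated zeros.

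We apply Wiener's argument. A finite measure that annihilates all translates of $q(e^u)$ has a Fourier transform vanishing off a discrete set, so it is zero. By Hahn–Banach, the dilates of $q$ span a dense subspace of the real space $C_0(0,\infty)$.

The multipliers of $\operatorname{Re}\psi$ and $\operatorname{Im}\psi$ are the even part of $\hat\psi$ and $-i$ times its odd part. For $\alpha\in\mathcal A_H$, real combinations of their dilates therefore approximate $\operatorname{Re}\alpha-\hat\phi$ and $i\operatorname{Im}\alpha$ uniformly.

The set $\mathcal A_H$ is compact in the uniform norm, so finitely many combinations serve for all $\alpha$. For large $Q$, their dilation factors can be moved into $2^{\mathbb Z/Q}\cap[1/Q,Q]$ with arbitrarily small error. Finally, dilate by $2^{-j(d)}\in[1/T,1]$. ∎

**Lemma 6.** *Given $N,H$ and $0<\delta<1$, there are $Q_0$ and $W_0$ such that, for $Q\ge Q_0$, each truncated chain with $n\le N$ is within $\delta$ in norm of a real combination of nodes of order $n$. The combination vanishes outside $[0,T]$. Its coefficients do not depend on $X\in\mathcal X$, and their absolute sum is at most $W_0$.*

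*Proof.* The case $n=1$ is exact. Consider $X_\lambda R_de$. By induction, replace $e$ by a combination of nodes $U_p$ with error $\delta/3$. This combination has norm at most two. By Lemma 5, we may then replace $R_d$ with a further error $\delta/3$.

We obtain a combination, with bounded coefficient sum, of functions $x\operatorname{Re}u$ and $x\operatorname{Im}u$, where $x=X_\lambda$ and $u=U_p*g$. Uniformly for real $|x|\le1$ and complex $|u|\le N$, as $b\to+\infty$,
$$\frac b2\big(|u+x+ib|-|u-x+ib|\big)\to x\operatorname{Re}u,$$
$$\frac b2\big(|u+ix+b|-|u-ix+b|\big)\to x\operatorname{Im}u .$$
Indeed, the squared moduli differ by $4x\operatorname{Re}u$ or $4x\operatorname{Im}u$, and the moduli sum to $2b+O(N)$.

Each bracket is a difference of two nodes (2), and it vanishes where $x=0$. Choose an integer $b$ for which the total error is at most $\delta/3$, and require $Q_0\ge b$. ∎

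*Proof of Theorem 1.* Apply Lemma 1 with accuracy $\epsilon/4$ to obtain $N,V,\nu$. Decreasing $\eta$ only strengthens (3), so assume $4\eta B^{L+1}\le\epsilon/8$. Choose $\kappa$ and $\gamma$ so that
$$2\kappa B^{L+1}/\eta\le\epsilon/8,\qquad \kappa V\le\epsilon/8,\qquad 4NV\gamma\le\epsilon/8 .$$
Construct $D$ from the weights
$$\beta_j=\frac1{NV}\int\#\{i:j(d_i)=j\}\,d|\nu|(z). \tag{9}$$

Young's inequality gives
$$|F(Y)-F(Y')|\le B^{L+1}T^{-1}\max_\lambda\|Y_\lambda-Y'_\lambda\|_1 .$$
By Lemma 2(i), $\mathbb EF(X_\tau)$ and $\mathbb EF(X\circ\vartheta)$ therefore differ by at most $\epsilon/4$. By Lemma 2(ii), $\mathbb EC_z(X\circ\vartheta)$ is within $\kappa$ of $T^{-1}\int f_1$. Hence
$$\Big|\mathbb EF(X_\tau)-\int\Big(\frac1T\int f_1\Big)d\nu\Big|\le\frac{5\epsilon}8. \tag{10}$$

Take $M(H)$ from Lemma 3, and then $H$ from Lemma 4. This choice does not depend on $X$. Multiplication by $X_\lambda$ and the operators $P_d$ are contractions, so
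$$\|f_1-e_1\|\le\sum_{i<n}\|(P_{d_i}-R_{d_i})e_{i+1}\| .$$
Each $e_{i+1}$ is itself a truncated chain. By (7) and (9),
$$\int\|f_1-e_1\|\,d|\nu|\le4NV\gamma\le\epsilon/8. \tag{11}$$

Apply Lemma 6 with $\delta V\le\epsilon/4$. Its constants can be taken to be those for $H_*$, since $\mathcal A_H\subset\mathcal A_{H_*}$. For functions supported in $[0,T]$, we have $|T^{-1}\int f|\le\|f\|$. We thus get vectors $w_z$ with
$$\|w_z\|_1\le W_0,\qquad\Big|\frac1T\int e_1-\langle w_z,SX\rangle\Big|\le\delta .$$
Selecting the first admissible combination in Lemma 5 makes $w_z$ measurable in $z$.

Put $w=\int w_z\,d\nu$ and $W=VW_0$. With (10) and (11), this gives $|\langle w,SX\rangle-\mathbb EF(X_\tau)|\le\epsilon$, which proves (3).

For the converse, write $\zeta(t)=t+\tau(t)$ and $\eta=\|\tau'\|_\infty$. For $g\in\{\phi,\psi\}$,
$$f_\tau*g_\mu(t)-(f*g_\mu)_\tau(t)=\int f_\tau(r)\big[g_\mu(t-r)-\zeta'(r)\,g_\mu(\zeta(t)-\zeta(r))\big]dr .$$
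Since $|\zeta(t)-\zeta(r)-(t-r)|\le\eta|t-r|$, the mean value theorem bounds the bracket by $C\eta2^\mu(1+2^\mu|t-r|)^{-2}$. The left side thus has $L^1$ norm at most $C\eta\|f\|_1$.

Pointwise operations commute with warping. Induction in (2) therefore gives $\|U[X_\tau]-(U[X])_\tau\|_1\le Cn^2\eta T$. Finally, a change of variables gives $|\int(U[X])_\tau-\int U[X]|\le2\eta nT$. ∎

## Appendix B

*Proof of Theorem 2(a) and (b).* Here $\|f\|^2=(T\Lambda)^{-1}\iint|f|^2$. Terms of degree one are multiples of $\iint X*(\phi\otimes\phi)$, and are already computed by a network of depth one.

Along each axis, sort the points $z_k$, and use their gaps to define weights as in (9). Gaps exceeding the length of that axis contribute nothing and are discarded. Construct independent deletion processes for the two axes, and let $Y$ be the array after both deletions.

On arrays bounded by one, $F$ is $3V$-Lipschitz in the normalized $L^1$ norm. Apply Lemma 2(i) along each axis. It shows that $\mathbb EF(Y)$ is within $CV(\eta+\kappa/\eta)$ of the interval $[F^-(X),F^+(X)]$. Decreasing $\eta$, and then $\kappa$, makes this error arbitrarily small.

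Apply Lemma 2(ii) along each axis, with total error at most $2\kappa V$. For three points, take the middle time as the integration variable. The three times are then $u-Z_1,\ u,\ u+Z_2$, with independent offsets. The same holds in frequency, possibly in a different order. Each cubic term becomes
$$\frac1{T\Lambda}\iint\prod_{k=1}^3(A_k\otimes A_k')X, \tag{12}$$
where each $A_k$ is the identity, some $P_d$, or some $P_d^*$, and likewise for $A_k'$. Quadratic terms have the same form with two factors.

Replace these operators by $R_0$, $R_d$ and $R_d^*$. All factors have supremum and norm at most one. The error in a term is therefore bounded by a sum of norms $\|(P_d-R_d)X\|$ along the two axes.

Apply Lemma 4 to the singleton $\{X\}$, with the other axis as $\Omega$, and use $\|X-R_0X\|\le1/H\le\gamma$. The total error is at most $CV\gamma$, and the cutoffs are bounded independently of $T$ and $\Lambda$.

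For (b), Lemma 5 approximates each resulting factor in norm by $X*h$, where $h$ is a real-valued combination of joint filters with bounded coefficient sum. For $n=2,3$, use the polarization identity
$$u_1\cdots u_n=\frac1{2^nn!}\sum_{s\in\{\pm1\}^n}s_1\cdots s_n\,\rho_n\Big(\sum_ks_ku_k\Big),\qquad |u_k|\le1,$$
where $\rho_n(u)$ is the $n$th power of $\operatorname{Re}u$ clipped to $[-3,3]$. This function is 27-Lipschitz and satisfies
$$|\rho_n(u)-\rho_n(v)|\le C|u-v|\,(|u|+|v|).$$
By Cauchy–Schwarz, small norm errors in the factors give a small error in its integral over the plane. Only finitely many combinations $h$ occur. Integrating against the $\nu_n$ thus gives a finite network of depth one and bounded gain.

For (a), keep the identity operators unchanged. By Plancherel, each quadratic term is then an integral of $|\hat X|^2$ against a product of two multipliers, each belonging to some $R_d$ or $R_d^*$.

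The pair $\phi*\phi,\ \psi*\psi$ satisfies the hypotheses of Lemma 5. Each multiplier is therefore uniformly approximated by a bounded complex combination of the functions $|\hat g_\mu|^2$, with $g\in\{\phi,\psi,\bar\psi\}$. Multiplying the two approximations, integrating against $\nu_2$ and taking real parts gives the required combination of energies. ∎

*Proof of Theorem 2(c).* Divide $[0,T]$ into cells of length 20, and put $v(t)=\min\{1,\operatorname{dist}(t,20\mathbb Z)\}$ there. Let $\xi$ and $\xi'$ be obtained by multiplying $v$ by independent uniform signs on each cell, and let them vanish outside $[0,T]$. Set
$$X(t,\lambda)=\xi(t)\,\xi'(\lambda),\qquad\tilde X=cX,$$
where $c=-1$ on the quadrant $\{t>T/2,\ \lambda>T/2\}$ and $c=1$ elsewhere.

The mean of $v^2$ on a cell is $14/15$, so $F_\square(X)=(14/15)^4$. The product of $c$ over the corners of a rectangle is $-1$ exactly when the rectangle straddles both midlines. These rectangles carry a quarter of the total weight. Hence $F_\square(\tilde X)=F_\square(X)/2$.

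Fix $\delta>0$. In what follows, $C$ depends on $L,B,\delta$, but not on $T$ or $G$.

*Expansion in trees.* Truncate $\phi$ and $\psi$ to $[-R,R]$. By Young's inequality, this changes $G$ by at most $\delta$ when $R=R(L,B,\delta)$ is large. The feature maps are then supported in a square of area at most $CT^2$. As in Lemma 1, replacing the nonlinearities by polynomials without constant term costs another $\delta$.

Expand the products. We obtain the real part of a linear combination, with absolute coefficient sum at most $C$, of integrals
$$\frac1{T^2}\int\prod_{\text{leaves }k}X(t_k,\lambda_k)\prod_{\text{edges }e=(k,k')}g_e(t_k-t_{k'})\,g_e'(\lambda_k-\lambda_{k'})\prod_kdt_k\,d\lambda_k. \tag{13}$$
Each is indexed by a rooted tree with at most $C$ vertices. A factor $g_e$ or $g_e'$ of scale $r$ has $L^1$ norm at most one, is supported in $[-Rr,Rr]$, and is bounded by $C/r$.

Use as variables the position of one leaf, which must lie in $[0,T]^2$, and the increments along the edges. The integral is then dominated by a product measure of mass at most one. Under it, the chosen leaf is uniform and the increments have densities $|g_e|$ and $|g_e'|$.

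*Exceptional configurations.* Call an edge *long in time* if $g_e$ has scale at least $\sqrt T$. Discard the configurations in which either of the following occurs.

1. An edge that is not long in time has endpoints on opposite sides of $t=T/2$.
2. Two leaves lie in the same time cell, although the path between them contains an edge that is long in time.

Given the increments, the first event confines the chosen leaf to a time interval of length at most $R\sqrt T$. Given all other variables, the second confines the increment of the long edge to an interval of length 40. Both therefore have mass at most $C/\sqrt T$. Discard the corresponding events in frequency as well.

*Parity.* Fix a remaining configuration. The products over the leaves for $X$ and $\tilde X$ differ by the deterministic factor $\prod_kc(t_k,\lambda_k)$. Both have zero expectation unless every time cell and every frequency cell contains an even number of leaves. Assume this is so. The total number of leaves is then even.

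By the exclusion of event 2, no time cell contains leaves from both sides of an edge that is long in time. The number of leaves below such an edge is therefore even. The same holds for an edge that is long in frequency.

Remove all edges that are long in at least one direction. The leaves of a remaining component are those below its top vertex, minus those below the removed edges hanging from it. Their number is thus even. By the exclusion of event 1, each component lies in a single quadrant. It follows that $\prod_kc(t_k,\lambda_k)=1$.

The expectations of (13) for $X$ and $\tilde X$ therefore differ only through the discarded configurations, and
$$|\mathbb EG(X)-\mathbb EG(\tilde X)|\le4\delta+C/\sqrt T .$$

*Concentration.* Changing one of the $T/10$ signs changes $G(X)$ or $G(\tilde X)$ by at most $40B^{L+1}/T$. By the Efron–Stein inequality, both variances are at most $C/T$. Hence $\mathbb E|G(X)-G(\tilde X)|\le4\delta+C/\sqrt T$, uniformly in $G$. Let $T\to\infty$ and then $\delta\to0$. ∎

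## Appendix C

*Proof of Theorem 3.* By (3), each network $F$ has a vector $w$ in the ball such that
$$\ell(y\langle w,SX\rangle)\le\sup_{\tau\in\mathcal T_\eta}\ell(yF(X_\tau))+\epsilon$$
for all $(X,y)$. By symmetrization and contraction [17, Ch. 26], the expected loss of $\hat w$ exceeds the minimum over the ball by at most
$$2W\,\mathbb E\max_p\Big|\frac1m\sum_{i=1}^m\sigma_iS_pX^{(i)}\Big|, \tag{14}$$
where the $\sigma_i$ are independent uniform signs.

Condition on the sample, and let $\Omega$ be its uniform distribution. Equation (2) gives $|U'|\le|U|*|g|+|X_\lambda|$, and $\int|t||g|\le CQT$ for $g\in\mathcal G_Q$. By induction, $\int|t||U_p|\le CN^2QT^2$. Splitting the time integral at $|t|=RT$ yields
$$\|S_pX-S_qX\|_{L^2(\Omega)}\le\sqrt{2R}\,\|U_p-U_q\|+CN^2Q/R .$$

By Lemma 3, the coefficients $S_p$ therefore have a $\delta$-net in $L^2(\Omega)$ whose size $M$ depends only on $N,Q,E,\delta$. Since $|S_p|\le N$, the signed average for each net point has second moment at most $N^2/m$. Thus (14) is at most
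$$2W\big(\delta+N\sqrt{M/m}\big).$$
Choosing $\delta$ and then $m_0$ proves (5).

For the lower bound, let $x_i(t)=\sin(\omega_it)1_{[0,T]}(t)$, with $\omega_i=\pi8^{-i}$ for $1\le i\le k$. These signals belong to $\mathcal X$. Given labels $y_i=(-1)^{b_i}$ with $b_i\in\{0,1\}$, put $d=\sum_ib_i8^i\le T/7$. Modulo $2\pi$, the phase $\omega_id$ is within $\pi/7$ of $\pi b_i$. Therefore
$$\frac{y_i}T\int x_i(t)\,x_i(t-d)\,dt\ge\frac37\cos\frac\pi7-\frac1{16\pi}>\frac13 .$$

With $\rho(u)=\min(|u|,2)^2/4$, the network
$$F(x)=\frac3T\int\big[\rho(x(t)+x(t-d))-\rho(x(t)-x(t-d))\big]dt$$
equals three times this correlation. It has depth one, gain six and zero loss.

Now draw the labels uniformly at random, and the signals uniformly among the $x_i$. With probability at least $1/2$, the test signal is absent from the sample. Its label is then independent of the prediction $u$, and $\frac12(\ell(u)+\ell(-u))\ge1$. The loss averaged over labelings is thus at least $1/2$, so it is at least $1/2$ for one of them. ∎
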